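# Sharp lower bounds for continuous factorization into near-identity functions, with implications for deep network training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartlett, Evans and Long showed that a smooth bi-Lipschitz map $h$ is a composition of $m$ layers $h_i$ with $\|h_i-\mathrm{Id}\|_L=O(\log m/m)$. In their construction, the layers and their Jacobians depend continuously on $h$. We determine the best rate available to any construction with this property. For maps with smoothness $\alpha$ on a ball of radius $R$ and an $M$-Lipschitz inverse, it is $\Theta(\alpha RM/m)$ in every fixed dimension $d\ge6$, once $\alpha R$, $M$ and $m$ are large. The lower bound holds on a family whose members, taken one at a time, admit the rate $O(\log M/m)$, with no dependence on $\alpha$. This family comes from Milnor's exotic seven-spheres. We then consider training on targets that can be represented at rate $\tau/m$, and find a sharp threshold at $\tau=\pi$ for all $d\ge4$. Below it, a continuous rule fits every such target at bounded depth. Above it, at every depth, every continuous descent method stalls or leaves the near-identity region on some target.

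## 1 Introduction

A residual network (He et al., 2016) is a composition of layers, each written as the identity plus a correction. If every correction has Lipschitz constant below one, the network is invertible (Behrmann et al., 2019). Hardt and Ma (2017) showed that linear networks with small corrections are expressive and have no suboptimal critical points.

Bartlett, Evans and Long (2018) proved nonlinear versions of both facts. Their representation theorem writes a smooth, orientation-preserving bi-Lipschitz map on a ball as a composition of $m$ layers with $O(\log m/m)$-Lipschitz corrections. The constant is polynomial in the smoothness $\alpha$, the radius $R$ and the Lipschitz constant $M$ of the inverse. Their optimization theorem concerns the *near-identity region*, where all corrections have Lipschitz constant below one. There, every critical point of the quadratic loss in function space is a global minimizer.

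In this paper, we ask how far these theorems can be improved. Their construction produces layers that vary continuously with the target, as does any fixed number of gradient steps on a smooth model. We show that this continuity has a cost.

First, we find the optimal rate for constructions whose layers and Jacobians are continuous in the target. A small change to their construction gives $\alpha RM/m$. Our main result is a matching lower bound in every fixed dimension $d\ge6$. In particular, there are uniformly bi-Lipschitz targets that each need only a bounded number of layers, but that need $\Omega(\alpha R)$ layers when they are factored continuously.

Second, we show that the two theorems cannot be combined into a convergence guarantee for all realizable targets. For $d\ge4$, $\tau>\pi$ and every depth $m$, we give targets that are realizable with $\tau/m$-Lipschitz corrections, and that no continuous descent method can learn while staying in the near-identity region. The constant $\pi$ cannot be lowered.

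Earlier lower bounds for near-identity factorization concern a single target. Freedman and He (1988) counted the factors of small distortion needed for a planar spiral, and Zhang et al. (2020) gave maps that invertible residual networks cannot represent. Cheng et al. (2026) study approximation rates in the continuous-depth limit. Bartlett, Helmbold and Long (2018) gave linear targets on which gradient descent from the identity fails.

Continuous dependence on the target is a classical hypothesis in approximation theory (DeVore et al., 1989), and Yarotsky (2018, 2024) has applied it to neural networks and to gradient flow. Those arguments count parameters, whereas our layers are arbitrary functions. We use instead the principle that high-dimensional homology classes of a loop space require long loops (Gromov, 1978). The closest precedent that we know is due to Phillips (1994), who showed that a unitary matrix depending continuously on a parameter can require many exponential factors. Our hard family uses an example of Milnor (1964). Crowley et al. (2020) showed that exotic spheres can give families of diffeomorphisms with homotopically nontrivial Jacobians.

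## 2 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean norm and its operator norms, and $\|\cdot\|_L$ for the Lipschitz seminorm. Let $\mathcal X$ be the closed ball of radius $R$ about $0$ in $\mathbb R^d$.

We describe a *network of depth $m$* by its hidden maps $g_0=\mathrm{Id},g_1,\dots,g_m:\mathcal X\to\mathbb R^d$. It *computes* $g_m$. Its *deviation* is the least $\epsilon\in[0,\infty]$ such that, for all $i$ and all $x,y\in\mathcal X$,
$$
\|(g_i(x)-g_i(y))-(g_{i-1}(x)-g_{i-1}(y))\|\le\epsilon\,\|g_{i-1}(x)-g_{i-1}(y)\|.\tag{1}
$$
For finite $\epsilon$, this says exactly that $g_i=h_i\circ g_{i-1}$ with $\|h_i-\mathrm{Id}\|_L\le\epsilon$ on $g_{i-1}(\mathcal X)$.

A *target* is a $C^1$ map, and sets of targets carry the topology of $C^1(\mathcal X)$. Let $\mathcal H(\alpha,R,M)$ be the set of $C^1$ bijections $h$ of $\mathbb R^d$ with
$$
h(0)=0,\quad Dh(0)=I,\quad \|h^{-1}\|_L\le M,\quad \|Dh(x)-Dh(y)\|\le\alpha\|x-y\|\ \text{ on }\mathcal X .
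$$
This is the normalized class to which Bartlett, Evans and Long reduce their theorem. It is empty unless $M\ge1$.

A *rule* of depth $m$ assigns a network of depth $m$ to each target in some set. It is a *$C^0$ rule* if each $g_i$ depends continuously on the target in the uniform norm. It is a *$C^1$ rule* if the same holds in $C^1(\mathcal X)$. It is *exact* if each network computes its target. The deviation of a rule is the supremum of the deviations of its networks.

We write $\Omega V$ for the space of loops at a fixed base point of $V$, and $*$ for concatenation. A *family of loops* is a continuous map $\lambda:Z\to\Omega V$. When $V=GL_d(\mathbb R)$, we translate the base point to $I$ and use Bott periodicity, $\Omega GL_\infty(\mathbb C)\simeq\mathbb Z\times BU$ (Bott, 1959). This gives Chern classes modulo $7$,
$$
c_j(\lambda)\in H^{2j}(Z;\mathbb F_7),
$$
which are pulled back by $\lambda$ from $\Omega GL_d(\mathbb R)$. They are unchanged by adjoining an identity block. Concatenation corresponds to the direct sum of bundles, so the total class $c=1+c_1+c_2+\cdots$ satisfies $c(\lambda*\lambda')=c(\lambda)c(\lambda')$.

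## 3 Continuous representation

**Theorem 1.**

*(a) For all $d,\alpha,R,M$ and $m$, there is an exact $C^1$ rule of depth $m$ on $\mathcal H(\alpha,R,M)$ with deviation at most $\alpha RM/m$.*

*(b) There is an absolute constant $C$ such that, if $d\ge6$, $\alpha R\ge C$ and $M\ge C$, then $\mathcal H(\alpha,R,M)$ contains a compact set $\mathcal F$ of $C^\infty$ diffeomorphisms with the following properties.*

1. *For every $m$, every exact $C^1$ rule of depth $m$ on $\mathcal F$ has deviation at least*
$$
\min\Big\{1,\ \frac{\alpha RM}{Cd^2\,m}\Big\}.
$$
2. *For every $m\ge2$, each $h\in\mathcal F$ is computed by a smooth network of depth $m$ and deviation at most $C\log M/m$.*

The construction of Bartlett, Evans and Long is an exact $C^1$ rule on this class. Their bound on its deviation is $B\ln(2m)/(m-1)$, where
$$
B=\max\{\alpha M(R+M),\ M(2+3\alpha R)+\alpha R^2\}.
$$
Part (a) is the same construction with evenly spaced scales. Part (b) shows that, in fixed dimension $d\ge6$, no such rule improves on it by more than a constant factor when $m\ge\alpha RM$.

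Notice that the second property involves neither $\alpha$ nor $R$. If $M$ is fixed and $\alpha R$ grows, each target needs only a bounded number of layers of deviation $1/2$. A continuous rule needs $\Omega(\alpha R)$ layers to achieve any deviation below one.

The proof uses two lemmas. The first is a version of the broken geodesic argument of Morse theory.

**Lemma 2.** *Let $V\subset\mathbb R^n$ be open, let $k\ge1$, and let $v_0,\dots,v_k:Z\times[0,1]\to V$ be continuous. Suppose that $v_0$ is constant, that $\lambda(z)=v_k(z,\cdot)$ is a family of loops, and that $V$ contains every segment $[v_{i-1}(z,s),v_i(z,s)]$. Then $\lambda$ induces zero on homology and cohomology, over any field, in all degrees above $2(k-1)n$.*

**Proof.** Interpolating linearly between consecutive $v_i$ gives a continuous map $Z\times[0,1]\times[0,k]\to V$. The top side of the rectangle $[0,1]\times[0,k]$ is homotopic, with fixed endpoints, to the path along the other three sides. Hence $\lambda$ is homotopic to the family of polygons with vertices
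$$
v_k(z,0),\ v_{k-1}(z,0),\ \dots,\ v_0,\ \dots,\ v_{k-1}(z,1),\ v_k(z,1).
$$
At most $2(k-1)$ of these vertices depend on $z$. The choices of them for which the polygon lies in $V$ form an open subset of $\mathbb R^{2(k-1)n}$. The family of polygons factors through this set, which has no homology or cohomology above its dimension. ∎

The second lemma supplies the building block for $\mathcal F$. It is proved in Appendix A.

**Lemma 3.** *There are a finite connected complex $P$ with base point $o$, a nonzero class $u\in H^6(P;\mathbb F_7)$, and $C^\infty$ diffeomorphisms $F_z$ of $\mathbb R^6$, for $z\in P$, such that:*

1. *$F_o=\mathrm{Id}$, and every $F_z$ is the identity outside the slab $0<x_1<1$;*
2. *$F_z-\mathrm{Id}$ is $1$-periodic in $x_2,\dots,x_6$, and it and all its derivatives are continuous in $(z,x)$;*
3. *the family of loops $\lambda_z(s)=DF_z(se_1)$, $0\le s\le1$, has $c(\lambda)=1+u$.*

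**Proof (of Theorem 1).** For (a), put $a_i=i/m$ and $g_i(x)=h(a_ix)/a_i$ for $i\ge1$. This is an exact $C^1$ rule. We have $Dg_i(x)=Dh(a_ix)$ for all $i\ge0$, so $g_i-g_{i-1}$ is $\alpha R/m$-Lipschitz on the convex set $\mathcal X$. Also $\|x-y\|\le M\|g_{i-1}(x)-g_{i-1}(y)\|$. Together these give (1) with $\epsilon=\alpha RM/m$.

For (b), rescale so that $R=1$. This preserves deviations, $M$ and the product $\alpha R$. Extend $F_z$ to $\mathbb R^d$ by the identity in the remaining coordinates. By periodicity and compactness, there is an absolute constant $K\ge1$ that bounds $\|F_z(x)-x\|$, $\|DF_z(x)^{\pm1}\|$ and $\|D^2F_z(x)\|$. Set
$$
N=\Big\lfloor\frac{\alpha M}{4K^2}\Big\rfloor,\qquad \mu=\frac KM .
$$
If $C$ is large enough, then $N\ge K$ and $\mu\le1$.

*The targets.* We cut the slab $\Sigma=\{1/2\le x_1\le3/4\}$ into $N$ equal slabs and put an independent building block in each. For $\mathbf z=(z_1,\dots,z_N)\in P^N$, let $H_{\mathbf z}$ be the identity outside $\Sigma$. On the $j$th slab, let
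$$
H_{\mathbf z}(x)=p_j+\frac1{4N}F_{z_j}\big(4N(x-p_j)\big),\qquad p_j=\Big(\frac12+\frac{j-1}{4N}\Big)e_1 .
$$
This is a smooth diffeomorphism that preserves $\Sigma$ and moves points by at most $1/4$. It satisfies $\|H_{\mathbf z}^{-1}\|_L\le K$ and $\|D^2H_{\mathbf z}\|\le4NK$.

Next we shrink the image of $\Sigma\cap\mathcal X$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,61]$ and $0$ on $[63,\infty)$. For $0<\nu\le1$, define
$$
w(x)=\chi(\|x-8e_1\|^2)\,(x-8e_1),\qquad \Psi_\nu=\mathrm{Id}-(1-\nu)w .
$$
The matrix $Dw$ is symmetric and $Dw\preceq I$, so $D\Psi_\nu\succeq\nu I$. Thus $\Psi_\nu$ is a diffeomorphism with $\|\Psi_\nu^{-1}\|_L\le1/\nu$, and it is the identity near $0$.

If $x_1\ge1/2$ and $\|x\|\le2$, then $\|x-8e_1\|^2\le60$. So on a neighborhood of $H_{\mathbf z}(\Sigma\cap\mathcal X)$, the map $\Psi_\nu$ is affine with linear part $\nu I$.

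Let $h_{\mathbf z}=\Psi_\mu\circ H_{\mathbf z}$ and $\mathcal F=\{h_{\mathbf z}:\mathbf z\in P^N\}$. The map $\mathbf z\mapsto h_{\mathbf z}$ is continuous, so $\mathcal F$ is compact. Each $h_{\mathbf z}$ is the identity near $0$, and $\|h_{\mathbf z}^{-1}\|_L\le K/\mu=M$. On $\Sigma\cap\mathcal X$ we have $\|D^2h_{\mathbf z}\|\le4NK\mu\le\alpha$. Off $\Sigma$ we have $\|D^2h_{\mathbf z}\|\le\sup\|D^2w\|\le\alpha$, for large $C$. Hence $\mathcal F\subset\mathcal H(\alpha,1,M)$.

*The lower bound.* Let $x(s)=(1/2+s/4)e_1$, and consider the family of loops
$$
\Lambda_{\mathbf z}(s)=Dh_{\mathbf z}(x(s)),\qquad 0\le s\le1 .
$$
It equals $\mu\,(\lambda_{z_1}*\cdots*\lambda_{z_N})$. Write $u_j$ for the pullback of $u$ from the $j$th factor of $P^N$. Then $c(\Lambda)=\prod_j(1+u_j)$, and the Künneth formula gives
$$
c_{3N}(\Lambda)=u_1\cdots u_N\ne0\quad\text{in }H^{6N}(P^N;\mathbb F_7).\tag{2}
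$$

Take an exact $C^1$ rule of depth $m$ on $\mathcal F$ with deviation at most $\epsilon\in(0,1)$. Let $J_i(\mathbf z,s)=Dg_i(x(s))$, where $g$ is the network assigned to $h_{\mathbf z}$. These maps are continuous, with $J_0=I$ and $J_m=\Lambda$. Differentiating (1) gives $\|(J_i-J_{i-1})y\|\le\epsilon\|J_{i-1}y\|$ for every vector $y$. By induction on $j$,
$$
\|(J_{i+j}-J_i)y\|\le\big((1+\epsilon)^j-1\big)\|J_iy\| .
$$

Let $b=\max\{1,\lfloor1/(2\epsilon)\rfloor\}$, so that $b\ge1/(4\epsilon)$ and $(1+\epsilon)^b-1<1$. Then every $J_i$ is invertible, and so is every matrix on the segment from $J_i$ to $J_{i+j}$ when $j\le b$.

Put $k=\lceil m/b\rceil$, so that $k-1\le4m\epsilon$. We apply Lemma 2 to $v_i=J_{\min\{ib,m\}}$, with $V=GL_d(\mathbb R)\subset\mathbb R^{d^2}$. In view of (2),
$$
6N\le2(k-1)d^2\le8m\epsilon d^2 .\tag{3}
$$
Since $N\ge\alpha M/(8K^2)$, this proves the first property.

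*One target at a time.* Since $P$ is compact and connected, there is an absolute constant $\ell$ such that every $z\in P$ is reached by a chain $o=z^0,\dots,z^\ell=z$ with
$$
\sup_x\|DF_{z^j}(x)-DF_{z^{j-1}}(x)\|\le\frac1{2K}.
$$
Following such chains in all $N$ coordinates at once gives $\mathbf z^0,\dots,\mathbf z^\ell=\mathbf z$, with $H_{\mathbf z^0}=\mathrm{Id}$ and $\|H_{\mathbf z^j}-H_{\mathbf z^{j-1}}\|_L\le1/(2K)$. Let $G_t$, for $t\in[0,1]$, be the piecewise linear path with $G_{j/\ell}=H_{\mathbf z^j}$. Then
$$
\|G_t(x)-G_t(y)\|\ge\frac{\|x-y\|}{2K},\qquad \|G_t-G_s\|_L\le\frac{\ell|t-s|}{2K}.
$$
So the hidden maps $G_{i/m_1}$ compute $H_{\mathbf z}$ at depth $m_1=\lfloor m/2\rfloor$, with deviation at most $\ell/m_1$.

For the remaining $m_2=m-m_1$ hidden maps, use $\Psi_{\nu_i}\circ H_{\mathbf z}$ with $\nu_i=\mu^{i/m_2}$. Since $\Psi_{\nu_i}-\Psi_{\nu_{i-1}}=(\nu_i-\nu_{i-1})w$, these satisfy (1) with
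$$
\epsilon=\|w\|_L\frac{\nu_{i-1}-\nu_i}{\nu_{i-1}}\le\frac{\|w\|_L\log M}{m_2}.
$$
This proves the second property. ∎

The lower bound survives a limited amount of branching, by a cup product argument like that of Smale (1987). Suppose that $\mathcal F$ is covered by $r\le N$ relatively open sets, each with its own exact $C^1$ rule of depth $m$ and deviation at most $\epsilon\in(0,1)$. Then (3) holds with $\lfloor N/r\rfloor$ in place of $N$.

To see this, choose $r$ disjoint groups of $\lfloor N/r\rfloor$ consecutive slabs. Over the $j$th open set, apply the argument above to the segment that crosses the $j$th group. If the inequality failed, the product of the classes $u_i$ in that group would vanish over that set. A product of classes, one vanishing on each member of an open cover, is zero. This contradicts (2).

## 4 Continuous training with deep compositions

We now ask only that the hidden maps be continuous in the uniform norm, and we measure the fit by the quadratic loss
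$$
Q(g,h)=\tfrac12\,\mathbf E\,\|g_m(x)-h(x)\|^2,\qquad x\text{ uniform on }\mathcal X .
$$
Let $\mathcal R(\tau)$ be the set of targets that, for every $n$, are computed by some network of depth $n$ and deviation at most $\tau/n$. Set $\tau_d=\pi$ for $d\ge4$, and $\tau_3=2\pi$.

**Theorem 4.**

*(a) If $0<\tau<\pi$, then for all $d$ and $m$ there is an exact $C^1$ rule of depth $m$ on $\mathcal R(\tau)$ with deviation at most $(1+e^\tau)/(m\cos(\tau/2))$.*

*(b) Let $d\ge3$ and $\tau>\tau_d$. For every $m$, there are a compact set $\mathcal F\subset\mathcal R(\tau)$ and a number $q_0>0$ with the following property. Every $C^0$ rule of depth $m$ on $\mathcal F$ assigns to some target a network with deviation at least $1$ or loss at least $q_0$. The targets in $\mathcal F$ are $C^\infty$ diffeomorphisms, equal to the identity near $0$ and outside $\mathcal X$, with $\|h\|_L\le2$ and $\|h^{-1}\|_L\le2$.*

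Notice that the family in (b) lies in $\mathcal H(\alpha,R,2)$ for some $\alpha$, so Theorem 1 fits it continuously at a greater depth. It is the depth $m$ that is insufficient, even though each target has an exact solution at that depth with deviation at most $\tau/m$.

Call a sequence $g^{(0)},g^{(1)},\dots$ of $C^0$ rules of depth $m$ a *descent method* if, for each target, the loss is nonincreasing along the sequence. One example is gradient flow, sampled at integer times, from a fixed initialization of any smoothly parameterized residual network. The number of hidden units in its layers is irrelevant.

**Corollary 5.** *Run any descent method of depth $m$ on the family in Theorem 4(b). Either there is a target whose loss is at least $q_0$ at every step, or at every sufficiently late step some target has a network of deviation at least $1$.*

**Proof.** The sets of targets with loss at least $q_0$ at step $t$ are closed and decrease with $t$. If none is empty, they have a common point by compactness. Otherwise they are eventually empty, and Theorem 4(b) gives the second alternative. ∎

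The targets in (b) rotate concentric spheres. The next lemma, proved in Appendix B, supplies the rotations.

**Lemma 6.** *Let $d\ge3$ and $\delta>0$. There are an integer $p\ge2$ and a smooth map $(z,t)\mapsto A_z(t)$ from $S^p\times[0,1]$ to $SO(d)$, equal to $I$ near $t=0$ and $t=1$, such that:*

1. *for every $N$, the family of loops $A_{z_1}e_1*\cdots*A_{z_N}e_1$ in $\mathbb R^d\setminus\{0\}$, indexed by $(S^p)^N$, is nonzero on rational homology in degree $pN$;*
2. *for each $z$, we have $A_z(t)=e^{Y_z(t)}e^{X_z(t)}$, where $X_z$ and $Y_z$ are smooth paths of skew-symmetric matrices that vanish near $t=0$ and $t=1$, and*
$$
\|X_z(t)\|\le\tau_d+\delta,\qquad\|Y_z(t)\|\le\delta,\qquad\sup_{z,t}\big(\|X_z'(t)\|+\|Y_z'(t)\|\big)<\infty .
$$

The paths $X_z$ and $Y_z$ need not be continuous in $z$.

**Proof (of Theorem 4).** For (a), fix $h\in\mathcal R(\tau)$ and distinct $x,y\in\mathcal X$. Put $v=x-y$ and $v'=h(x)-h(y)$. A layer of deviation $\tau/n<1$ turns a difference vector through an angle of at most $\arcsin(\tau/n)$, and multiplies its length by a factor in $[1-\tau/n,1+\tau/n]$.

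Letting $n\to\infty$ shows that the angle between $v$ and $v'$ is at most $\tau$, and that their lengths differ by a factor of at most $e^\tau$. Let $\rho=\min\{\|v\|,\|v'\|\}$. Then $\|v'-v\|\le(1+e^\tau)\rho$. Projecting onto the bisector of $v$ and $v'$ gives
$$
\|(1-s)v+sv'\|\ge\rho\cos(\tau/2),\qquad 0\le s\le1 .
$$
So the rule $g_i=\mathrm{Id}+(i/m)(h-\mathrm{Id})$ satisfies (1) with the stated bound.

For (b), apply Lemma 6 with $\delta=(\tau-\tau_d)/3$, and let $N=md+1$. Given $\mathbf z\in(S^p)^N$, concatenate the paths for $z_1,\dots,z_N$ to obtain $A$, $X$ and $Y$ on $[0,N]$. Extend them to $\mathbb R$ by $I$, $0$ and $0$.

Put $G_s(t)=e^{sY(t)}e^{sX(t)}$ for $s\in[0,1]$. Then $\|\partial_sG_s\|\le\tau-\delta$. By Lemma 6, some $K\ge1$, independent of $\mathbf z$, bounds $\|\partial_tG_s\|$ and $\|\partial_s\partial_tG_s\|$. Set
$$
\eta=\frac{\min\{1,\delta\}}{(1+\tau)K}.
$$

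For a smooth matrix-valued function $B$ that is constant outside $[0,N]$, define
$$
T_B(x)=B\big(\eta\log(R/\|x\|)\big)\,x,\qquad T_B(0)=0 .
$$
The Jacobian of $T_B$ is $B-\eta B'xx^\top/\|x\|^2$, so
$$
\|T_B\|_L\le\sup\|B\|+\eta\sup\|B'\| .\tag{4}
$$
If $B_1$ takes orthogonal values, then $T_{B_1}$ preserves norms, and so $T_{B_2}\circ T_{B_1}=T_{B_2B_1}$.

Let $h_{\mathbf z}=T_A$, and let $\mathcal F$ be the set of these maps. They depend smoothly on $\mathbf z$, so $\mathcal F$ is compact. Each is the identity near $0$ and outside $\mathcal X$. By (4), both $h_{\mathbf z}$ and its inverse $T_{A^\top}$ are $2$-Lipschitz.

The hidden maps $T_{G_{i/n}}$ compute $h_{\mathbf z}$ at depth $n$. The $i$th layer is $\mathrm{Id}+T_B$, where
$$
B=(G_{i/n}-G_{(i-1)/n})\,G_{(i-1)/n}^\top,\qquad\|B\|\le\frac{\tau-\delta}n,\qquad\|B'\|\le\frac{(1+\tau)K}n .
$$
By (4), the deviation is at most $\tau/n$. Thus $\mathcal F\subset\mathcal R(\tau)$.

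Now let $r(s)=Re^{-sN/\eta}$ for $s\in[0,1]$, and put $r_0=r(1)$. Suppose that a $C^0$ rule of depth $m$ gives every target a network with deviation below $1$ and uniform error below $r_0/2$. Define
$$
v_i(\mathbf z,s)=\frac{g_i(r(s)e_1)-g_i(0)}{r(s)}\quad(0\le i\le m),
$$
$$
v_{m+1}(\mathbf z,s)=\frac{h_{\mathbf z}(r(s)e_1)}{r(s)}=A(sN)e_1 .
$$
Then $v_0=e_1$. By (1) and induction, $\|v_i-v_{i-1}\|<\|v_{i-1}\|$ for $1\le i\le m$. The error bound gives $\|v_m-v_{m+1}\|<1=\|v_{m+1}\|$.

So all the segments between consecutive $v_i$ avoid $0$, and Lemma 2 applies with $V=\mathbb R^d\setminus\{0\}$ and $k=m+1$. Together with Lemma 6, it gives $pN\le2md$. This is false, since $p\ge2$ and $N>md$.

Therefore, if all of the rule's networks have deviation below $1$, some target has error at least $r_0/2$ at some point $x_0\in\mathcal X$. The map $g_m-h_{\mathbf z}$ is $(2^m+2)$-Lipschitz, so the error is at least $r_0/4$ at all points of $\mathcal X$ within distance $r_0/(4(2^m+2))$ of $x_0$. The measure of this set is bounded below independently of $x_0$. This gives a lower bound $q_0>0$ on the loss that does not depend on the rule. ∎

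## 5 Discussion

Theorem 1 shows that the linear dependence on smoothness in the representation theorem of Bartlett, Evans and Long is forced by the continuity of their construction. In dimension six or more, any better dependence requires layers or Jacobians that jump as the target varies. The theorem does not determine the best rate for a single target.

The proof needs continuity of the Jacobians, because it uses a vector bundle that is trivial as a topological bundle. We do not know the optimal continuous rate in dimensions two to five, or whether the factor $d^2$ can be removed.

Corollary 5 limits what can be deduced from their optimization theorem. The near-identity region has no suboptimal critical points, and for our targets it contains an exact solution far from its boundary when $m$ is large. Even so, no continuous descent method confined to the region reaches zero loss on all of them. For $\tau<\pi$ such a method does exist: by the proof of Theorem 4(a), the networks
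$$
g^{(t)}_i=\mathrm{Id}+(1-2^{-t})\frac im(h-\mathrm{Id})
$$
stay in the region once $m>(1+e^\tau)/\cos(\tau/2)$.

The corollary is a worst-case statement. Its constant $q_0$ is exponentially small in $m$, and it does not exclude success with high probability from a random initialization. In dimension three, we have located the threshold only between $\pi$ and $2\pi$.

## Appendix A. Proof of Lemma 3

Let $\mathrm{Top}(n)$ be the group of homeomorphisms of $\mathbb R^n$. Let $O$, $U$ and $\mathrm{Top}$ be the stable orthogonal, unitary and homeomorphism groups. We use the following classical results.

**(F1)** The group $\pi_7(O)$ is infinite cyclic, and a generator $\gamma$ maps to a generator of $\pi_7(U)\cong\pi_6(BU)$. The third Chern class of the corresponding bundle on $S^6$ is twice a generator of $H^6(S^6;\mathbb Z)$. Also $\pi_6(O(6))=\pi_6(SU(4))=0$. These are standard consequences of Bott (1959).

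**(F2)** The image of $\gamma$ in $\pi_7(\mathrm{Top})$ is divisible by $7$ (Milnor, 1964, §8 and Lemma 9.1, with Kister, 1964, to pass from microbundles to bundles). The factor $7$ comes from the group $\mathbb Z/28$ of homotopy seven-spheres.

**(F3)** The homotopy groups of $\mathrm{Top}/O$ are finite, and $\pi_7(\mathrm{Top}(6)/O(6))\to\pi_7(\mathrm{Top}/O)$ is an isomorphism (Kirby and Siebenmann, 1977, Essay V, §5). In particular, $\pi_7(O)\to\pi_7(\mathrm{Top})$ is injective.

**(F4)** Let $W$ be a compact smooth manifold of dimension $n\ge6$ with a trivialized tangent bundle. Write $\mathrm{Diff}_\partial(W)$ and $\mathrm{Homeo}_\partial(W)$ for the diffeomorphisms and homeomorphisms that are the identity near $\partial W$. The first group carries the $C^\infty$ topology. Write $\mathrm{Map}_\partial(W,G)$ for the maps to a group $G$ that send $\partial W$ to the identity element. Then the derivative and its topological counterpart form a homotopy pullback square
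$$
\begin{array}{ccc}
\mathrm{Diff}_\partial(W)&\longrightarrow&\mathrm{Map}_\partial(W,GL_n(\mathbb R))\\
\downarrow&&\downarrow\\
\mathrm{Homeo}_\partial(W)&\longrightarrow&\mathrm{Map}_\partial(W,\mathrm{Top}(n)).
\end{array}
$$

This is the main theorem of smoothing theory (Burghelea and Lashof, 1974; Kirby and Siebenmann, 1977, Essay V). See Krannich and Kupers (2024, §5.6) for its formulation as a pullback. It is usually stated with bundle maps in the right column. The trivialization splits off the same factor from both of those spaces, namely the underlying self-map of $W$, and we have dropped it.

We need one consequence of (F4). Suppose that a based map $\phi$ from a finite complex to the upper right corner becomes null-homotopic in the lower right corner. Then $\phi$ is homotopic to $z\mapsto Df_z$, for some based continuous family $f_z\in\mathrm{Diff}_\partial(W)$.

We first move Milnor's example to rank six. By (F2), write $\gamma=7\sigma$ in $\pi_7(\mathrm{Top})$. The sequence
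$$
\pi_7(O(6))\to\pi_7(\mathrm{Top}(6))\to\pi_7(\mathrm{Top}(6)/O(6))\to\pi_6(O(6))=0
$$
is exact. By (F3), some $\sigma'\in\pi_7(\mathrm{Top}(6))$ therefore has the same image as $\sigma$ in $\pi_7(\mathrm{Top}/O)$. So $\sigma'$ stabilizes to $\sigma+l\gamma$ for some integer $l$.

It follows that $7\sigma'$ stabilizes to $(1+7l)\gamma$, which vanishes in $\pi_7(\mathrm{Top}/O)$. By (F3) and exactness, $7\sigma'$ is the image of some $\theta\in\pi_7(O(6))$. By the injectivity in (F3), $\theta$ stabilizes to $(1+7l)\gamma$ in $\pi_7(O)$.

Let $P$ be obtained by attaching a $6$-cell to $S^5$ by a map of degree $7$, and let $\kappa:P\to S^6$ collapse $S^5$. Define $\lambda^0:P\to\Omega O(6)$ as $\kappa$ followed by the adjoint of $\theta$.

The map $\kappa$ is an isomorphism on $H^6(\,\cdot\,;\mathbb F_7)$, and $P$ has no other cohomology in positive even degrees. By (F1), $c(\lambda^0)=1+u$, where $u$ is $2(1+7l)$ times a generator. Thus $u\ne0$.

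In $\Omega\mathrm{Top}(6)$, on the other hand, the adjoint of $\theta$ factors up to homotopy through a map $S^6\to S^6$ of degree $7$. The composite of $\kappa$ with this map is null-homotopic, since they are consecutive maps in the cofiber sequence
$$
S^5\xrightarrow{\,7\,}S^5\to P\xrightarrow{\,\kappa\,}S^6\xrightarrow{\,7\,}S^6 .
$$
So $\lambda^0$ is null-homotopic in $\Omega\mathrm{Top}(6)$.

Now take $W=[0,1]\times\mathbb R^5/\mathbb Z^5$ with its standard trivialization, and put $\phi_z(s,x')=\lambda^0_z(s)$. By (F4), there is a continuous family $f_z\in\mathrm{Diff}_\partial(W)$ with $f_o=\mathrm{Id}$ and with $Df$ homotopic to $\phi$.

Lift $f_z$ to $[0,1]\times\mathbb R^5$ so that it is the identity near $x_1=0$. The lift commutes with $\mathbb Z^5$, because it does so there. Near $x_1=1$ it is a translation by an integer vector. This vector is continuous in $z$ and vanishes at $o$, so it is zero.

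Extending the lift by the identity gives diffeomorphisms $F_z$ of $\mathbb R^6$ with the first two properties. Restricting the homotopy from $Df$ to $\phi$ to $[0,1]\times\{0\}$ shows that $\lambda$ is homotopic to $\lambda^0$. This gives the third property. ∎

## Appendix B. Proof of Lemma 6

Let $q=d-1$ if $d$ is even and $q=2d-3$ if $d$ is odd. Put $p=q-1$, which is even and at least $2$.

The group $\pi_q(S^{d-1})$ has an element of infinite order, and $\pi_p(SO(d-1))$ is finite (Serre, 1953). By the exact sequence of $SO(d-1)\to SO(d)\to S^{d-1}$, there is a based map $a:S^q\to SO(d)$ such that $ae_1$ has infinite order in $\pi_q(S^{d-1})$. We regard $a$ as a family of loops $a_z$, indexed by $z\in S^p$.

The rational Hurewicz map of a connected loop space is injective (Milnor and Moore, 1965, Appendix). So $z\mapsto a_ze_1$ represents a nonzero class $\xi\in H_p(\Omega S^{d-1};\mathbb Q)$. Under concatenation, $H_*(\Omega S^{d-1};\mathbb Q)$ is a polynomial ring in one variable (Bott and Samelson, 1953). Hence $\xi^N\ne0$ for all $N$. This gives the first property for every family homotopic to $a$.

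We next deform $a$ so that it has short logarithms. Let $\mathcal B$ be the set of skew-symmetric matrices of norm at most $\tau_d$. Let $\mathrm{Exp}$ be the exponential map of the double cover $\mathrm{Spin}(d)$, and put $E=\mathrm{Exp}(\mathcal B)$. We claim that the fibers of $\mathrm{Exp}:\mathcal B\to E$ are connected, and that the based lift $\tilde a:S^q\to\mathrm{Spin}(d)$ can be deformed into $E$.

For $d=3$, we have $E=\mathrm{Spin}(3)=S^3$. Each fiber is a point or the boundary sphere of $\mathcal B$, so the claim holds.

For $d\ge4$, every rotation is $e^X$ for some $X\in\mathcal B$. If the rotation does not have eigenvalue $-1$, then $X$ is unique and $\|X\|<\pi$. Otherwise, $X$ is determined on the orthogonal complement of the $(-1)$-eigenspace. On that eigenspace it equals $\pi J$, for an arbitrary orthogonal complex structure $J$.

These structures form two connected components, distinguished by orientation. The map $\mathrm{Exp}$ is constant on each, since it takes values in a two-point set. Reversing $J$ on one invariant plane changes $X$ by a full turn, which multiplies $\mathrm{Exp}\,X$ by $-1$. So the two components map to the two lifts of the rotation. It follows that the fibers are connected, and that
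$$
\mathrm{Spin}(d)\setminus E=\{-\mathrm{Exp}\,X:\|X\|<\pi\}.
$$
Thus $\mathrm{Spin}(d)$ is obtained from $E$ by attaching one cell, of dimension $d(d-1)/2>q$. A map from $S^q$ can be pushed off such a cell with its base point fixed. This proves the claim, and we now assume that $\tilde a$ takes values in $E$.

Fix $z$ and a small $\rho>0$. Let $\Phi_t\subset\mathcal B$ be the fiber over $\tilde a_z(t)$, and let $N_t$ be its open $\rho$-neighborhood among skew-symmetric matrices. Then $N_t$ is path connected. By compactness of $\mathcal B$, each $t$ has a neighborhood in which $\Phi_s\subset N_t$ and $\|a_z(s)-a_z(t)\|<\rho$.

Subdivide $[0,1]$ into intervals, each contained in one of these neighborhoods. At each subdivision point $s$, choose $X(s)\in\Phi_s$. On each interval, join the chosen endpoints within the corresponding $N_t$. Since $\Phi_0=\Phi_1=\{0\}$, the path $X$ starts and ends at $0$. The exponential is $1$-Lipschitz on skew-symmetric matrices, so for all $s$,
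$$
\|X(s)\|<\tau_d+\rho,\qquad\|e^{X(s)}-a_z(s)\|<2\rho .
$$

These are open conditions. We may therefore take $X$ to be smooth and zero near the endpoints, and the same $X$ works for all nearby $z$. By compactness of $S^p$, we can choose every $X_z$ from a finite list of such paths.

Finally, let $A_z(t)\in SO(d)$ be smooth in $(z,t)$, equal to $I$ near $t=0$ and $t=1$, and within $\rho$ of $a_z(t)$. For small $\rho$, this family is homotopic to $a$. Since $\|A_ze^{-X_z}-I\|<3\rho$, we can define $Y_z=\log(A_ze^{-X_z})$. For $\rho$ small in terms of $\delta$, both norm bounds hold. The derivatives are uniformly bounded, because $A$ is smooth on a compact set and the list of paths $X_z$ is finite. ∎
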